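# Semi-smooth Newton methods for control constrained boundary control of the Navier–Stokes equations under quadratic growth, with estimates uniform in the penalty parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes and Kunisch proved local superlinear convergence of a semi-smooth Newton method for pointwise constrained Dirichlet control of the stationary Navier–Stokes equations, for a fixed penalty parameter $\gamma$ and under two smallness conditions. On Lipschitz domains in two and three dimensions, we replace smallness by a regular point condition and quadratic growth, without strict complementarity. For fixed $\gamma$, an enlarged active set then gives local superlinear convergence, although the original Newton systems may be singular arbitrarily close to the solution. If the two conditions hold for the unpenalized problem, a safeguarded method converges locally and linearly up to the penalization error, with radius and rate independent of large $\gamma$. Each iteration costs one Newton system and $O(\log\gamma)$ further linear solves. Under a strong second order condition this method converges superlinearly to the penalized solution from a ball independent of $\gamma$. For $W^{1,p}$ data, $p>2$, and a thick uncontrolled boundary, $O(\log^2(1/\epsilon))$ linear solves give the unpenalized solution to accuracy $\epsilon$ from a nearby starting point.

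*Key words:* Dirichlet boundary control, control constraints, Navier–Stokes equations, semi-smooth Newton methods, quadratic growth, complexity

## 1 Introduction

Blowing and suction through a wall are natural ways of steering a viscous flow, and the available velocities are bounded. When the control is taken in the trace space $\mathbf H^{1/2}_{00}$, the multiplier of such a bound is in general only a distribution. The pointwise active set rule behind semi-smooth Newton methods (cf. [12,18]) is then unavailable.

De los Reyes and Kunisch [8] therefore penalized the bound with a parameter $\gamma$. Their main result, Theorem 21 in the numbering of the preprint, is local superlinear convergence for fixed $\gamma$ in two dimensions. It requires the state to be small relative to the viscosity, and the adjoint state to be small as well. The dependence of the convergence radius on $\gamma$ is not controlled. Their Theorem 20 gives convergence as $\gamma\to\infty$, without a rate. Hence no bound follows on the work needed for the original problem.

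Later research has addressed these questions for related problems. Casas [3] proves superlinear convergence under a no-gap second order condition together with strict complementarity. Hintermüller and Kunisch [13] developed path-following in $\gamma$. Christof and Wachsmuth [5,6] obtain superlinear convergence without regularization for scalar problems, by solving an obstacle problem in every step. Papadopoulos and Hintermüller [16] observe growing iteration counts of the active set method for Signorini problems, and prove sublinear convergence in function space for a thin obstacle problem. For discrete convex scalar problems, work estimates are given in [1,4,19]. These results do not cover the problem of [8], which is nonconvex and has no comparison principle.

We improve the theorem of [8] in two directions. In both, smallness is replaced by a regular point condition and by a second order condition that follows from quadratic growth.

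* **Fixed $\gamma$ (Theorem 8).** If the active set is enlarged by a multiple of the residual, the method converges locally superlinearly. Strict complementarity is not needed. Without the enlargement, the Newton systems are uniquely solvable throughout a neighbourhood of such a solution if and only if a strong second order condition holds (Proposition 9).
* **Large $\gamma$ (Theorem 13).** With the hypotheses imposed only on the unpenalized problem, a safeguarded method satisfies $\|x_n-x^*\|\le C(\theta^n\|x_0-x^*\|+\varepsilon_\gamma)$, where $\varepsilon_\gamma\to0$. The constants $C$ and $\theta<1$ and the ball of starting points are independent of $\gamma$. An iteration needs $O(\log\gamma)$ linear solves. Under the strong second order condition the iterates converge to the penalized solution, and eventually follow the iteration of [8].

Under mild regularity of the data and of the uncontrolled boundary, $\varepsilon_\gamma$ decays algebraically. This gives a local work bound $O(\log^2(1/\epsilon))$ for the original problem (Theorem 16). All results are local, and work is counted in exactly solved linear boundary value problems. We do not claim that the onset of the superlinear phase is uniform in $\gamma$.

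Several ideas are borrowed. Residual-based active sets come from Facchinei, Fischer and Kanzow [9]. In finite dimensions they identify the active constraints exactly, whereas here a set of small measure is missed. The safeguard is Tseng's splitting [17], applied to an augmented Lagrangian. Its resolvent is computed by an auxiliary scalar iteration with a weight modelled on affine scaling [7]. For related uses of the maximum principle in Newton steps, see [14,19].

Section 2 treats the state equations. Section 3 introduces the hypotheses and proves that the optimality system is stable uniformly in $\gamma$. Section 4 contains the convergence theorems, and Section 5 the work estimate.

## 2 State equations

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\vec n$. Let $\Gamma_1\subset\Gamma$ be nonempty and relatively open, and put $\Gamma_0=\Gamma\setminus\Gamma_1$. Bold letters denote spaces of vector fields. We set
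$$W=\{w\in H^1(\Omega):w=0\text{ on }\Gamma_0\},\qquad \mathbf V=\{v\in\mathbf H^1_0(\Omega):\operatorname{div}v=0\},$$
$$Q=\mathbf V\times L^2(\Omega),\qquad X=\mathbf W\times Q .$$
The traces of $\mathbf W$ form the space $\mathbf H^{1/2}_{00}(\Gamma_1)$. We write $(\cdot,\cdot)_1$ for the $H^1$ product, and $\|\cdot\|$ for the norms of $H^1$, $Q$, $X$ and their duals. A set as a subscript indicates the $L^2$ product or norm on that set. Inequalities, $|z|$ and $z^\pm=\max(0,\pm z)$ are understood componentwise. Accordingly, sets such as $\{w>0\}$ are subsets of $\Gamma_1\times\{1,\dots,d\}$.

The embedding $H^1(\Omega)\subset L^4(\Omega)$ is compact. The trace is bounded into $L^4(\Gamma)$ and compact into $L^2(\Gamma)$. In particular,
$$\|z\|_E^2\le C|E|^{1/2}\|z\|^2\quad\text{for measurable boundary sets }E. \tag{1}$$
The map $z\mapsto z^+$ is continuous and weakly sequentially continuous on $H^1(\Omega)$.

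Let $\nu>0$, $f\in\mathbf L^2(\Omega)$ and $b\in\mathbf H^{1/2}_{00}(\Gamma_1)$, and let $g\in\mathbf H^{1/2}(\Gamma)$ have zero flux. The state $y$ and the control $u\in\mathbf H^{1/2}_{00}(\Gamma_1)$ are related by
$$-\nu\Delta y+(y\cdot\nabla)y+\nabla p=f,\qquad\operatorname{div}y=0,\qquad y|_\Gamma=g+u .$$
Fix $\beta\in\mathbf H^1(\Omega)$ with trace $g+b$, and write $y=\beta+w$ with $w\in\mathbf W$. Then $u=b+w$ on $\Gamma_1$. With $c(u,v,z)=((u\cdot\nabla)v,z)_\Omega$, define $G:\mathbf W\to Q$ by
$$(G(w),\psi)_Q=\nu(\nabla y,\nabla\lambda)_\Omega+c(y,y,\lambda)-(f,\lambda)_\Omega-(\phi,\operatorname{div}y)_\Omega,\qquad\psi=(\lambda,\phi).$$
The state equations read $G(w)=0$, which includes the zero flux condition on $u$. The map $G$ is a continuous quadratic polynomial and is weakly sequentially continuous. Let $A_y:\mathbf V\to\mathbf V'$ be the linearized operator
$$A_yz=\nu(\nabla z,\nabla\cdot)_\Omega+c(y,z,\cdot)+c(z,y,\cdot).$$

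**Lemma 1.** *The space $G'(w)\mathbf H^1_0$ has finite codimension in $Q$. If $A_y$ is injective and $z_0\in\mathbf W$ has nonzero flux, then $G'(w)(\mathbf H^1_0+\mathbb Rz_0)=Q$.*

*Proof.* Since $|c(y,z,v)|+|c(z,y,v)|\le C\|z\|\|v\|_{L^4}$, the operator $A_y$ is a compact perturbation of an isomorphism. It is thus Fredholm of index zero. The divergence maps $\mathbf H^1_0$ onto the functions of mean zero and has kernel $\mathbf V$ (cf. [11]), while $\operatorname{div}z_0$ has nonzero mean. Both assertions follow. □

## 3 Optimal control problem

### 3.1 Problem statement and optimality systems

Given $z_d\in\mathbf H^1(\Omega)$ and $\alpha\ge0$, put
$$J(w)=\tfrac12\|\beta+w-z_d\|^2+\tfrac\alpha2\|b+w\|_{\Gamma_1}^2,\qquad\mathcal C=\{w\in\mathbf W:w\le0\text{ on }\Gamma_1\}.$$
The problem of [8] and its regularization are
$$\min J(w)\quad\text{subject to }G(w)=0,\ w\in\mathcal C, \tag{P}$$
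$$\min J_\gamma(w)=J(w)+\tfrac\gamma2\|w^+\|_{\Gamma_1}^2\quad\text{subject to }G(w)=0. \tag{P$_\gamma$}$$
For $x=(w,\psi)\in X$ let $\mathcal L(x)=J(w)+(G(w),\psi)_Q$. Primes denote derivatives in $w$. Thus
$$\mathcal L''(x)z^2=\|z\|^2+\alpha\|z\|^2_{\Gamma_1}+2c(z,z,\lambda).$$
Throughout, $x^*=(w^*,\psi^*)$ and $x_\gamma=(w_\gamma,\psi_\gamma)$ denote solutions of the optimality systems
$$G(w^*)=0,\quad\mathcal L'(x^*)+\mu^*=0,\quad w^*\in\mathcal C,\quad\langle\mu^*,w^*\rangle=0,\quad\langle\mu^*,z\rangle\le0\ \ (z\in\mathcal C), \tag{2}$$
$$G(w_\gamma)=0,\quad\mathcal L'(x_\gamma)+\mu_\gamma=0,\quad\mu_\gamma=\gamma(w_\gamma^+,\cdot)_{\Gamma_1}. \tag{3}$$
By (2), $\mu^*$ vanishes on the space of inactive directions
$$\mathbf W_I=\{z\in\mathbf W:|z|\le m|w^*|\text{ on }\Gamma_1\text{ for some }m>0\}.$$
Our regular point conditions are
$$\text{(R)}\quad G'(w^*)\mathbf W_I=Q,\qquad\qquad\text{(R}_\gamma)\quad G'(w_\gamma)\mathbf W=Q .$$
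Under them, local solutions of (P) and (P$_\gamma$) satisfy (2) and (3), respectively, by the multiplier rule [20].

**Lemma 2.** *Assume* (R). *For all $w,\hat w$ near $w^*$ and all $\psi\in Q$ there is $z\in\mathbf W$ such that*
$$G'(w)z=\psi,\qquad\|z\|\le C\|\psi\|,\qquad|z|\le m\min(w^-,\hat w^-)\text{ on }\Gamma_1\text{ for some }m .$$
*The constant $C$ is independent of $w$, $\hat w$ and $\psi$.*

*Proof.* By Lemma 1 there are $z^1,\dots,z^l\in\mathbf W_I$ such that $G'(w^*)$ maps $Y=\mathbf H^1_0+\operatorname{span}\{z^i\}$ onto $Q$. After scaling, and a truncation that does not alter the traces, we have $|z^i|\le(w^*)^-$ in $\Omega$.

Put $s=\min(w^-,\hat w^-)$ and $\tilde z^i=\max(-s,\min(s,z^i))$. Then $\tilde z^i\to z^i$ as $w,\hat w\to w^*$. Hence the operator $(v,\xi)\mapsto G'(w)(v+\sum_i\xi_i\tilde z^i)$ on $\mathbf H^1_0\times\mathbb R^l$ is close in norm to a fixed surjective operator. It therefore has a uniformly bounded right inverse. □

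### 3.2 Second order conditions

Let $\mathcal R=\{z\in\mathbf W:z^+\in\mathbf W_I\}$ be the convex cone generated by $\mathcal C-w^*$. For (P) we consider the following two conditions.

* **(Q)** $\mathcal L''(x^*)z^2>0$ for all $z\in\ker G'(w^*)\setminus\{0\}$ with $z\in\overline{\mathcal R}$ and $\langle\mu^*,z\rangle=0$.
* **(S)** $\mathcal L''(x^*)z^2>0$ for all $z\in\ker G'(w^*)\setminus\{0\}$ with $\langle\mu^*,|z|\rangle=0$.

For (P$_\gamma$) put
$$\mathcal A_+=\{w_\gamma>0\},\qquad\mathcal A_0=\{w_\gamma=0\},\qquad q_\gamma(z)=\mathcal L''(x_\gamma)z^2+\gamma\|z\|^2_{\mathcal A_+}.$$

* **(Q$_\gamma$)** $q_\gamma(z)+\gamma\|z^+\|_{\mathcal A_0}^2>0$ for all $z\in\ker G'(w_\gamma)\setminus\{0\}$.
* **(S$_\gamma$)** $q_\gamma(z)>0$ for all $z\in\ker G'(w_\gamma)\setminus\{0\}$.

We call (S) and (S$_\gamma$) the strong conditions. *Quadratic growth* at a feasible point means that, at nearby feasible points, the cost increases by at least a fixed positive multiple of the squared distance.

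**Lemma 3.** *Condition* (Q) *follows from* (S), *and also from* (R) *together with quadratic growth of* (P) *at $w^*$. The same holds for the conditions with index $\gamma$ and* (P$_\gamma$).

*Proof.* We use the polyhedricity argument of Mignot [15]. Let $z$ be as in (Q), and let $z_j\in\mathcal R$ converge to $z$. Then $\langle\mu^*,z^+\rangle=\lim\langle\mu^*,z_j^+\rangle=0$, and hence also $\langle\mu^*,z^-\rangle=0$. Thus (S) implies (Q).

Now assume (R) and quadratic growth, and let $Y\subset\mathbf W_I$ be the space from the preceding proof. Adding small elements of $Y$ to $z_j^+-z^-$ gives $\tilde z_j\to z$ with $\tilde z_j\in\mathcal R\cap\ker G'(w^*)\cap\ker\mu^*$. For fixed $j$, the implicit function theorem provides zeros $w(s)=w^*+s\tilde z_j+v(s)$ of $G$ with $v(s)\in Y$ and $\|v(s)\|=O(s^2)$. The traces of $Y$ form a finite-dimensional space, so $|v(s)|\le Cs^2|w^*|$ on $\Gamma_1$. Hence $w(s)\in\mathcal C$ for small $s>0$, and
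$$J(w(s))-J(w^*)=\tfrac12\mathcal L''(x^*)(w(s)-w^*)^2 .$$
Quadratic growth gives $\mathcal L''(x^*)\tilde z_j^2\ge\kappa\|\tilde z_j\|^2$ with $\kappa>0$ independent of $j$. This yields (Q).

Clearly (S$_\gamma$) implies (Q$_\gamma$). Under (R$_\gamma$), each $z\in\ker G'(w_\gamma)$ is tangent to a curve $w(s)$ of zeros of $G$. By dominated convergence,
$$2s^{-2}\big(J_\gamma(w(s))-J_\gamma(w_\gamma)\big)\to q_\gamma(z)+\gamma\|z^+\|^2_{\mathcal A_0}\qquad(s\downarrow0).$$
This proves the last assertion. □

**Remark 4.** The hypotheses of [8, Theorem 21] are $\nu>\sup_{v\in\mathbf V}|c(v,y_\gamma,v)|/\|\nabla v\|_\Omega^2$ and $2\mathcal N\|\lambda_\gamma\|_{\mathbf V}<1$. Here, as in the proof given there, $\mathcal N$ bounds $c$ on solenoidal fields. The first hypothesis makes $A_{y_\gamma}$ coercive, so (R$_\gamma$) holds by Lemma 1. The second implies (S$_\gamma$), and its analogue at $x^*$ implies (S).

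At any viscosity, (R) holds if $A_{y^*}$ is injective and $\int_{\Gamma_1}b\cdot\vec n\ne0$. Indeed, one can then take $z_0=w^*$ in Lemma 1.

The difference $\mathcal L''z^2-\|z\|^2$ is weakly sequentially continuous, so $\mathcal L''$ is a Legendre form (cf. [2]). We use this in the following way.

**Lemma 5.** *Let $\omega:\mathbf W\to\mathbb R$ be weakly sequentially continuous with $\omega(0)=0$. Suppose that $\|z_j\|=1$, $z_j\rightharpoonup z$ and $\limsup(\mathcal L''(x)z_j^2+\omega(z_j))\le0$. Then $z\ne0$ and $\mathcal L''(x)z^2+\omega(z)\le0$.*

*Consequently* (S), (Q$_\gamma$) *and* (S$_\gamma$) *imply, respectively, that for some $\kappa,\sigma_0>0$ and all $z\in\mathbf W$*
$$\mathcal L''(x^*)z^2+\sigma_0\|G'(w^*)z\|^2+\sigma_0\langle\mu^*,|z|\rangle^2\ge\kappa\|z\|^2, \tag{4}$$
$$q_\gamma(z)+\gamma\|z^+\|^2_{\mathcal A_0}+\sigma_0\|G'(w_\gamma)z\|^2\ge\kappa\|z\|^2, \tag{5}$$
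*and (5) without the term on $\mathcal A_0$.*

*Proof.* Passing to the limit gives $\mathcal L''(x)z^2+\omega(z)\le\|z\|^2-1\le0$, which proves the first claim. If one of the inequalities fails for $\sigma_0=j$ and $\kappa=1/j$ at a unit vector $z_j$, for every $j$, then a weak cluster point of $(z_j)$ violates the corresponding condition. □

### 3.3 Stability uniformly in the penalty parameter

Let $\Omega_h=\{\xi\in\Omega:\operatorname{dist}(\xi,\Gamma)<h\}$. We have $|\Omega_h|\le Ch$. Integration along coordinate lines in Lipschitz charts gives, for small $h$ and some $A=A(\Omega)\ge1$,
$$\|v\|_{\Omega_h}\le C\big(h^{1/2}\|v\|_\Gamma+h\|\nabla v\|_{\Omega_{Ah}}\big).$$
We measure the penalization error by
$$\varepsilon_\gamma=\|w^*\|_{H^1(\Omega_{A/\gamma})}+\sup\{\langle\mu^*,z\rangle:z\in\mathbf W,\ \|z\|\le1,\ z=0\text{ outside }\Omega_{1/\gamma}\}.$$
The Riesz representation of $\mu^*$ shows that $\varepsilon_\gamma\to0$ as $\gamma\to\infty$.

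For $w=w^*+\delta$ put $v=(1-\gamma\operatorname{dist}(\cdot,\Gamma))^+w^+$. Then, for large $\gamma$,
$$w-v\in\mathcal C,\qquad\|v\|\le C\big(\|\delta\|+\varepsilon_\gamma+\gamma^{1/2}\|w^+\|_{\Gamma_1}\big). \tag{6}$$
Since $|\langle\mu^*,v\rangle|\le\varepsilon_\gamma\|v\|$, Young's inequality yields
$$\Pi_\gamma(w):=\tfrac\gamma2\|w^+\|^2_{\Gamma_1}-\langle\mu^*,w\rangle\ge\tfrac\gamma4\|w^+\|_{\Gamma_1}^2+|\langle\mu^*,w-v\rangle|-C\varepsilon_\gamma(\|\delta\|+\varepsilon_\gamma). \tag{7}$$

**Lemma 6.** *Assume* (Q). *There are $\kappa,\sigma_0,C>0$ such that, for all large $\gamma$ and all $w=w^*+\delta$ in a fixed neighbourhood of $w^*$,*
$$\mathcal L''(x^*)\delta^2+\sigma_0\|G'(w^*)\delta\|^2+\Pi_\gamma(w)\ge\kappa\|\delta\|^2-C\varepsilon_\gamma^2 .$$

*Proof.* Otherwise the inequality fails with $\sigma_0=C=j$ and $\kappa=1/j$ for some $\gamma_j\ge j$ and some $w_j$ with $t_j=\|\delta_j\|\le1/j$. By (7) and Young's inequality, for large $j$,
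$$\mathcal L''(x^*)\delta_j^2+j\|G'(w^*)\delta_j\|^2+\tfrac{\gamma_j}4\|w_j^+\|_{\Gamma_1}^2+|\langle\mu^*,w_j-v_j\rangle|+\tfrac j2\varepsilon_{\gamma_j}^2<Ct_j^2/j .$$
Hence $t_j>0$, the last four terms on the left are $O(t_j^2)$, and $\limsup\mathcal L''(x^*)(\delta_j/t_j)^2\le0$.

By (6), $v_j/t_j$ is bounded. It vanishes outside $\Omega_{1/\gamma_j}$, so it tends weakly to zero. A weak cluster point $z$ of $\delta_j/t_j$ is therefore also a weak cluster point of $(w_j-v_j-w^*)/t_j\in\mathcal R$. It follows that $z\in\overline{\mathcal R}$, $\langle\mu^*,z\rangle=0$ and $G'(w^*)z=0$. By Lemma 5 this contradicts (Q). □

For $\sigma\ge0$ define $T_\gamma:X\to X$ by
$$(T_\gamma(x),(z,\psi'))_X=\mathcal L'(w,\psi+\sigma G(w))z+\gamma(w^+,z)_{\Gamma_1}-(G(w),\psi')_Q .$$
Its zeros are the solutions of (3). The map $T_0$ is a continuous polynomial, and $T_\gamma-T_0$ is the gradient of a convex function.

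Let $\hat x=(\hat w,\hat\psi)$ be $x^*$ or $x_\gamma$, with multiplier $\hat\mu$, and let $\delta=w-\hat w$. We have
$$\mathcal L'(w,\hat\psi)=-\hat\mu+\mathcal L''(\hat x)\delta,\qquad G(w)=G'(w)\delta-\tfrac12G''\delta^2 .$$
Inserting these identities gives
$$(T_\gamma(x),x-\hat x)_X=\mathcal L''(\hat x)\delta^2+\sigma\|G'(\hat w)\delta\|^2+\gamma(w^+,\delta)_{\Gamma_1}-\langle\hat\mu,\delta\rangle+O(\|x-\hat x\|\|\delta\|^2). \tag{8}$$
For bounded $x$ and $\hat x$, the constant in the remainder is independent of $\gamma$.

**Theorem 7.** *Assume* (R) *and* (Q). *For each sufficiently large $\sigma$ there are $\gamma_0,r_0,K>0$ such that the following holds for all $\gamma\ge\gamma_0$.*

1. (P$_\gamma$) *has a local solution $w_\gamma$, with multiplier $\psi_\gamma$, such that $\|x_\gamma-x^*\|\le K\varepsilon_\gamma$.*
2. *With $(\hat x,\varepsilon)=(x^*,\varepsilon_\gamma)$, every $x$ with $\|x-\hat x\|\le r_0$ satisfies*
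$$(T_\gamma(x),x-\hat x)_X\ge-K\varepsilon^2,\qquad\|x-\hat x\|\le K(\|T_\gamma(x)\|+\varepsilon). \tag{9}$$
3. *If* (S) *holds, then (9) is also valid with $(\hat x,\varepsilon)=(x_\gamma,0)$, and $x_\gamma$ satisfies* (R$_\gamma$) *and* (S$_\gamma$).

*Proof.* We first estimate the multiplier. Let $w$ and $\hat w$ be near $w^*$, and take $z$ from Lemma 2 with $G'(w)z=\psi-\hat\psi$. Both $(w^+,z)_{\Gamma_1}$ and $\langle\hat\mu,z\rangle$ vanish, so
$$(T_\gamma(x),(z,0))_X=\|\psi-\hat\psi\|^2+\mathcal L''(\hat x)(\delta,z)+\sigma(G(w),\psi-\hat\psi)_Q .$$
For bounded $\hat\psi$ and arbitrary $\psi$ we obtain, with $C$ independent of $\gamma$,
$$\|\psi-\hat\psi\|\le C(\|T_\gamma(x)\|+\|\delta\|). \tag{10}$$

*Assertion 1.* Let $w=w^*+\delta$ be a zero of $G$ in a small closed ball around $w^*$. Then $G'(w^*)\delta=O(\|\delta\|^2)$, and Lemma 6 and (7) give
$$2(J_\gamma(w)-J(w^*))=\mathcal L''(x^*)\delta^2+2\Pi_\gamma(w)\ge\tfrac\kappa2\|\delta\|^2-C\varepsilon_\gamma^2 .$$
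The set of these zeros is weakly compact, so $J_\gamma$ has a minimizer $w_\gamma$ on it. From $J_\gamma(w_\gamma)\le J(w^*)$ we get
$$\|w_\gamma-w^*\|\le C\varepsilon_\gamma,\qquad\gamma\|w_\gamma^+\|^2_{\Gamma_1}\le2(J(w^*)-J(w_\gamma))\to0. \tag{11}$$
For large $\gamma$ the point $w_\gamma$ is interior to the ball and satisfies (R$_\gamma$) by Lemma 2. Hence it has a multiplier $\psi_\gamma$. Now apply (10) with $x=x_\gamma$ and $\hat x=x^*$.

*Assertion 2.* For $\delta=w-w^*$ we have $\gamma(w^+,\delta)_{\Gamma_1}-\langle\mu^*,\delta\rangle\ge\Pi_\gamma(w)$. For $\sigma\ge\sigma_0$ and small $r_0$, (8) and Lemma 6 therefore imply
$$(T_\gamma(x),x-\hat x)_X\ge\tfrac\kappa2\|\delta\|^2-C\varepsilon^2. \tag{12}$$
Together with (10), this gives
$$\|x-\hat x\|^2\le C\big(\|T_\gamma(x)\|^2+\|T_\gamma(x)\|\|x-\hat x\|+\varepsilon^2\big),$$
and (9) follows.

*Assertion 3.* Let $\delta=w-w_\gamma$ and $P=\gamma(w^+-w_\gamma^+,\delta)_{\Gamma_1}$. The integrand of $P$ is nonnegative. On $\mathcal A_+$ it is at least
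$$\gamma|\delta|\min(|\delta|,w_\gamma)\ge\frac{\gamma w_\gamma\delta^2}{w_\gamma+|\delta|}.$$
The Cauchy–Schwarz inequality thus yields
$$\langle\mu_\gamma,|\delta|\rangle^2\le P\,\big(\gamma\|w_\gamma^+\|_{\Gamma_1}^2+\langle\mu_\gamma,|\delta|\rangle\big).$$
By assertion 1, $\mu_\gamma=-\mathcal L'(x_\gamma)\to\mu^*$ in $\mathbf W'$. In view of (11), the bracket is at most $1/(2\sigma_0)$ for large $\gamma$ and small $r_0$, where $\sigma_0$ is now taken from (4). Hence
$$\sigma_0\langle\mu^*,|\delta|\rangle^2\le P+2\sigma_0\|\mu_\gamma-\mu^*\|^2\|\delta\|^2 .$$
Since $x_\gamma\to x^*$, (4) and (8) give (12) with $(\hat x,\varepsilon)=(x_\gamma,0)$. Then (9) follows as before. Finally,
$$\langle\mu_\gamma,|z|\rangle^2\le\gamma\|w_\gamma^+\|^2_{\Gamma_1}\cdot\gamma\|z\|_{\mathcal A_+}^2 ,$$
so (4) and (11) imply (S$_\gamma$) for large $\gamma$. □

## 4 Semi-smooth Newton methods for the regularized problems

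### 4.1 Fixed penalty parameter

Given $x\in X$ and $\tau\ge0$, let $\chi$ be the indicator function of $\{w>-\tau\}=\{u>b-\tau\}$. We denote by $N_\gamma(x,\tau)=(w',\psi')$ the solution of
$$\begin{aligned}\mathcal L'(x)+\mathcal L''(x)(w'-w)+G'(w)^*(\psi'-\psi)+\gamma(\chi w',\cdot)_{\Gamma_1}&=0,\\ G(w)+G'(w)(w'-w)&=0,\end{aligned} \tag{13}$$
provided it exists and is unique. For $\tau=0$ this is the variational form of the step in [8], whose flux multiplier is the mean of $\phi'$. That step does not depend on $\phi$. Let $F_\gamma$ denote $T_\gamma$ with $\sigma=0$.

**Theorem 8.** *Fix $\gamma>0$, and let $x_\gamma$ satisfy* (R$_\gamma$) *and* (Q$_\gamma$). *There is $k_0$ such that, for each $k\ge k_0$ and all $x_0$ sufficiently close to $x_\gamma$, the iteration*
$$x_{n+1}=N_\gamma\big(x_n,\,k\|F_\gamma(x_n)\|\big)$$
*is well defined until it reaches $x_\gamma$. If it does not reach $x_\gamma$, it converges to $x_\gamma$, and*
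$$\|x_{n+1}-x_\gamma\|+\|\gamma\chi_nw_{n+1}-\gamma w_\gamma^+\|_{\Gamma_1}=o(\|x_n-x_\gamma\|).$$
*Under* (S$_\gamma$) *one may take $k_0=0$.*

By Remark 4, the case $k=0$ contains Theorem 21 of [8].

*Proof.* Constants in this proof may depend on $\gamma$. Let $e=\|x-x_\gamma\|>0$, $\delta=w-w_\gamma$ and
$$E_\tau=\{0<|w_\gamma|\le|\delta|+\tau\}.$$
Then $|E_\tau|\to0$ as $e,\tau\to0$.

We first compare the residual with the error. Inspecting the signs outside $E_0$ and using (1) on $E_0$, we find
$$(w^+-w_\gamma^+,\delta)_{\Gamma_1}=\|\delta\|^2_{\mathcal A_+}+\|\delta^+\|^2_{\mathcal A_0}+o(\|\delta\|^2).$$
Moreover $\|G'(w_\gamma)\delta\|\le\|F_\gamma(x)\|+C\|\delta\|^2$. Hence (5) and (8) give, for small $e$,
$$\|\delta\|^2\le C\big(e\|F_\gamma(x)\|+\|F_\gamma(x)\|^2\big).$$
By (R$_\gamma$) we also have $\|\psi-\psi_\gamma\|\le C(\|F_\gamma(x)\|+\|\delta\|)$. Since $F_\gamma$ is locally Lipschitz, it follows that
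$$e/C\le\|F_\gamma(x)\|\le Ce .$$

Next we show that (13) is stable for $\tau=k\|F_\gamma(x)\|$. The set $D=(\mathcal A_+\cup\mathcal A_0)\setminus\{w>-\tau\}$ is contained in $\{|\delta|\ge\tau\}$. Chebyshev's inequality gives $|D|\le C/k^2$. By (1),
$$\mathcal L''(x)z^2+\gamma\|\chi z\|_{\Gamma_1}^2\ge q_\gamma(z)+\gamma\|z\|^2_{\mathcal A_0}-C(e+k^{-1})\|z\|^2 .$$
On $\ker G'(w)$ we have $\|G'(w_\gamma)z\|\le Ce\|z\|$. By (5), the form on the left is therefore uniformly coercive on $\ker G'(w)$ when $k$ is large and $e$ is small. Under (S$_\gamma$) the same holds for every $k\ge0$, because $\mathcal A_+\setminus\{w>-\tau\}\subset E_0$. The operators $G'(w)$ have uniformly bounded right inverses. By the standard theory of saddle point problems [11, Ch. I, §4], (13) has a uniformly bounded solution operator.

Subtracting (3) from (13), we see that $N_\gamma(x,\tau)-x_\gamma$ solves the same linear system with right-hand side
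$$\big(\gamma(w_\gamma^+-\chi w_\gamma,\cdot)_{\Gamma_1},\,0\big)+O(e^2).$$
The function $w_\gamma^+-\chi w_\gamma$ vanishes outside $E_\tau$ and is bounded in modulus by $|\delta|+\tau$. By (1), its $L^2$ norm is at most $C(1+k)|E_\tau|^{1/4}e=o(e)$. This proves the asserted estimate for one step, and induction completes the proof. □

The enlargement of the active set cannot be omitted.

**Proposition 9.** *Suppose that* (R$_\gamma$) *and* (Q$_\gamma$) *hold and that* (S$_\gamma$) *fails. Then every neighbourhood of $x_\gamma$ contains a point at which (13) with $\tau=0$ is not uniquely solvable.*

*Proof.* For $w$ near $w_\gamma$ put
$$m(w)=\inf\{\mathcal L''(x_\gamma)z^2+\gamma\|z\|^2_{\{w>0\}}:\|z\|=1,\ G'(w)z=0\}.$$
If $m(w)=0$, the infimum is attained by Lemma 5. A minimizer and its multiplier then solve the homogeneous system (13) at $(w,\psi_\gamma)$. As $m(w_\gamma)\le0$, it remains to treat the case $m(w_\gamma)<0$.

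Choose a Lipschitz function $\zeta$ that vanishes on $\Gamma_0$ and is positive on $\Gamma_1$. Choose an affine function $\vartheta$ with $0<\vartheta<1$ on $\overline\Omega$ whose level sets are null in $\Gamma$. This excludes only countably many directions of $\nabla\vartheta$. For $a>0$ and $0\le s\le1$ put
$$w_{a,s}=w_\gamma+a\zeta(s-\vartheta)(1,\dots,1).$$
The sets $\{w_{a,s}=0\}$ belonging to distinct pairs $(a,s)$ meet in null sets. For all but countably many $a$, they are therefore null for every $s$. For such $a$, the set $\{w_{a,s}>0\}$ is continuous in measure with respect to $s$. By (1) and (R$_\gamma$), $m(w_{a,s})$ is then continuous in $s$, provided $a$ is small.

As $a\to0$, the sets $\{w_{a,0}>0\}$ and $\{w_{a,1}>0\}$ tend in measure to $\mathcal A_+$ and $\mathcal A_+\cup\mathcal A_0$, respectively. Using (5), we get $m(w_{a,0})<0<m(w_{a,1})$ for small $a$. Hence $m(w_{a,s})=0$ for some $s$. □

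**Example 10.** This situation occurs. Let $\Omega\subset\mathbb R^2$ be a circular segment with chord $\Gamma_0$, placed so that both components of $\vec n$ are positive on the arc $\Gamma_1$. Let $f,g,b,\beta$ vanish. For $\lambda\in\mathbf V$ define $z_d\in\mathbf W$ by $(z_d,\cdot)_1=\nu(\nabla\lambda,\nabla\cdot)_\Omega$. Then $x_\gamma=(0,(\lambda,0))$ solves (3) for every $\gamma$. It satisfies (R$_\gamma$), and $\mathcal A_+=\emptyset$.

Take Cartesian coordinates $(s,h)$ with $\Gamma_0\subset\{h=0\}$. In these coordinates the Stokes field $z=(2sh,-h^2)$ belongs to $\ker G'(0)$, and $(z\cdot\nabla)z=(2sh^2,2h^3)$ is not a gradient. We can therefore fix $\lambda$ such that $q_\gamma(z)<0$.

On the other hand, an element of $\ker G'(0)\cap\mathcal C$ has zero flux. It thus has zero trace, and vanishes. By Lemma 5, (Q$_\gamma$) holds for all large $\gamma$.

### 4.2 An auxiliary scalar problem

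Since incompressibility is part of $G$, the resolvent of the penalty term in $\mathbf W$ splits into $d$ scalar problems. Each has the form $\bar w\in W$, $R(\bar w)=0$, where $\ell\in W'$ is given and
$$\langle R(w),v\rangle=\langle\ell,v\rangle-(w,v)_1-\gamma(w^+,v)_{\Gamma_1},\qquad w\in H^1(\Omega),\ v\in W .$$
We order functionals by testing with $v\ge0$. Then $R$ is concave. If $R(w_1)\ge R(w_2)$ and $w_1\le w_2$ on $\Gamma_0$, then $w_1\le w_2$, as testing with $(w_1-w_2)^+$ shows.

Call $w\in W$ a *lower solution* if $R(w)=(r,\cdot)_{\Gamma_1}$ with $0\le r\in L^2(\Gamma_1)$. Call $h\in H^1(\Omega)$ a *barrier* if $\operatorname{ess\,inf}h>0$ and $(h,\cdot)_1\ge0$ in $W'$. Given both, put $\tau=h/3$ and replace $w$ by $w+e$, where $e\in W$ solves
$$(e,v)_1+\big((\gamma\chi_{\{w>-\tau\}}+r/\tau)e,v\big)_{\Gamma_1}=(r,v)_{\Gamma_1}\qquad(v\in W). \tag{14}$$
The boundary coefficient is nonnegative and belongs to $L^2(\Gamma_1)$, so (14) is well posed.

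**Lemma 11.** *Let $w_0$ be a lower solution and $h$ a barrier with $\bar w-w_0\le h$. Five steps (14) with $\tau=h/3$ produce a lower solution $w_5$ with $0\le\bar w-w_5\le h/2$.*

*Proof.* Testing (14) with $e^-$ and with $(e-\tau)^+$ gives $0\le e\le\tau$. The residual of $w+e$ therefore has the density
$$r'=\frac e\tau\,r+\gamma\chi_{\{w>-\tau\}}\big(w^--(w+e)^-\big)\ge0 .$$
Thus all iterates are lower solutions and lie below $\bar w$.

The function $p(w)=\gamma((w+\tau)^+-w^+)$ is nonnegative and nondecreasing. It equals $\gamma(\tau-w^-)$ for $w\ge-\tau$. Hence the second term of $r'$ is at most $p(w+e)-p(w)$. By induction,
$$r_5\le r_0\prod_{i=0}^4\frac{e_i}\tau+p(w_5).$$
Since $\sum_ie_i\le\bar w-w_0\le3\tau$, the product is at most $a=(3/5)^5<1/6$. Consequently
$$R(w_5+\tau)\le(r_5-p(w_5),\cdot)_{\Gamma_1}\le aR(w_0).$$
Define $\hat w$ by $w_5+\tau=aw_0+(1-a)\hat w$. Concavity gives $R(\hat w)\le0$, and $\hat w\ge0$ on $\Gamma_0$. Hence $\bar w\le\hat w$, that is,
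$$\bar w-w_5\le\tau+a(\bar w-w_0)\le h/2.\qquad\square$$

**Lemma 12.** *From any $w\in W$ and any integer $m\ge0$, $5m+3$ linear scalar solves produce $\tilde w\in W$ with*
$$\|\tilde w-\bar w\|\le C_\Omega\,\gamma^{3/2}2^{-m}\|w-\bar w\| .$$

*Proof.* Define $Sw\in W$ by
$$(Sw,v)_1+\gamma(Sw,v)_{\Gamma_1}=\langle\ell,v\rangle-\gamma(w^-,v)_{\Gamma_1}\qquad(v\in W).$$
Then $S\bar w=\bar w$. Testing the difference of the two equations with $Sw-\bar w$ gives
$$\|Sw-\bar w\|_{\Gamma_1}\le\|w-\bar w\|_{\Gamma_1},\qquad\|Sw-\bar w\|\le\gamma^{1/2}\|w-\bar w\|_{\Gamma_1}.$$
The residual of $Sw$ has the density $r=\gamma(w^--(Sw)^-)$, and $\|r\|_{\Gamma_1}\le2\gamma\|w-\bar w\|_{\Gamma_1}$. If $r=0$, take $\tilde w=Sw$.

Otherwise let $h_0\in W$ solve $(h_0,\cdot)_1=(|r|,\cdot)_{\Gamma_1}$. Then $h_0\ge0$, the function $w_0=Sw-h_0$ is a lower solution, and $R(Sw+h_0)\le0$. Hence $h=2h_0+\|r\|_{\Gamma_1}$ is a barrier with $\bar w-w_0\le h$ and $\|h\|_{\Gamma_1}\le C\|r\|_{\Gamma_1}$. Apply Lemma 11 $m$ times, halving the barrier each time, and then apply $S$ once more. □

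### 4.3 The safeguarded method

Fix $\sigma,t>0$ and $\eta\in(0,1)$. For $x\in X$ let $\bar x=\bar x(x)$ solve
$$\bar x+t(T_\gamma-T_0)(\bar x)=x-tT_0(x).$$
The $Q$-component of $\bar x$ is explicit. The remaining components solve scalar problems as in Section 4.2, with parameter $t\gamma$. Starting from $x$, Lemma 12 with $m=\lceil\log_2(1+C_\Omega(t\gamma)^{3/2}/\eta)\rceil$ yields $\tilde x$ such that $\|\tilde x-\bar x\|\le\eta\|x-\bar x\|$. Put
$$\rho(x)=\|x-\tilde x\|,\qquad\Phi(x)=\tilde x-t\big(T_0(\tilde x)-T_0(x)\big).$$

**Algorithm**

1. Choose $x_0\in X$ and set $n=0$.
2. Put $\rho_n=\min_{i\le n}\rho(x_i)$ and compute the Newton point $x'=N_\gamma(x_n,0)$.
3. If $x'$ is defined, $\|x'-x_n\|\le\rho_n^{1/2}$ and $\rho(x')\le\rho_n/2$, set $x_{n+1}=x'$. Otherwise set $x_{n+1}=\Phi(x_n)$.
4. Increase $n$ by one and return to step 2.

An evaluation of $T_0$ takes one Stokes solve and $d$ scalar solves. For fixed $\sigma,t,\eta$, an iteration therefore costs one Newton system, at most three Stokes problems and $O(\log\gamma)$ linear scalar problems.

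**Theorem 13.** *Let $x^*$ satisfy* (R) *and* (Q). *Choose $\sigma$ sufficiently large, then $t$ sufficiently small, and then $\eta$ sufficiently small, all independently of $\gamma$. There are $\gamma_0,\delta_0,C>0$ and $\theta\in(0,1)$ such that, for all $\gamma\ge\gamma_0$ and all $x_0$ with $\|x_0-x^*\|\le\delta_0$,*
$$\|x_n-x^*\|\le C\big(\theta^n\|x_0-x^*\|+\varepsilon_\gamma\big)\qquad(n\ge0). \tag{15}$$
*If* (S) *holds and $x_\gamma$ is the point from Theorem 7, then also*
$$\|x_n-x_\gamma\|\le C\theta^n\|x_0-x_\gamma\|\qquad(n\ge0). \tag{16}$$
*In that case all but finitely many Newton points are accepted, and $x_n\to x_\gamma$ superlinearly.*

*Proof.* Let $(\hat x,\varepsilon)$ be either of the pairs in Theorem 7. We may assume that $r_0\le1/2$ and $\|\hat x-x^*\|\le1/2$. Choose $t$ such that $tT_0$ has Lipschitz constant at most $1/2$ on the closed unit ball around $x^*$. Constants below are independent of $\gamma$.

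*Step 1: one safeguard step.* We have $\|\bar x(\hat x)-\hat x\|\le C\varepsilon$. For $\hat x=x_\gamma$ the left side vanishes. For $\hat x=x^*$, write $\bar x(x^*)=(w^*+\delta,\psi^*)$. Testing its equation with $\delta$ gives $\|\delta\|^2+t\Pi_\gamma(w^*+\delta)\le0$, and (7) proves the claim.

Let $e=\|x-\hat x\|\le r_0/3$, $\Delta=\|x-\bar x\|$ and $\eta\le1/8$. The resolvent is nonexpansive, so
$$\|\bar x-\hat x\|\le\tfrac32e+C\varepsilon,\qquad\Delta\le\tfrac52e+C\varepsilon,\qquad\|\tilde x-\hat x\|\le2e+C\varepsilon .$$
For large $\gamma$, both $\bar x$ and $\tilde x$ thus lie within distance $r_0$ of $\hat x$. The exact step $x^\sharp=\bar x-t(T_0(\bar x)-T_0(x))$ satisfies
$$x-x^\sharp=tT_\gamma(\bar x),\qquad\|x^\sharp-\bar x\|\le\Delta/2 .$$
By (9) at $\bar x$, we obtain $e\le K_1\Delta+K\varepsilon$ with $K_1=1+3K/(2t)$. Since $|\rho(x)-\Delta|\le\eta\Delta$, it follows that
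$$\rho(x)\le3e+C\varepsilon,\qquad e\le2K_1\rho(x)+K\varepsilon. \tag{17}$$
Using (9) again, we find
$$\begin{aligned}\|x^\sharp-\hat x\|^2&=e^2-\Delta^2+\|x^\sharp-\bar x\|^2-2t(T_\gamma(\bar x),\bar x-\hat x)_X\\&\le e^2-\tfrac34\Delta^2+C\varepsilon^2\le\theta_0^2e^2+C\varepsilon^2,\end{aligned}$$
where $\theta_0^2=1-3/(8K_1^2)$. Moreover $\|\Phi(x)-x^\sharp\|\le\frac32\eta\Delta$. Choose $\eta\le(1-\theta_0)/8$ and put $\theta_1=(1+\theta_0)/2$. Then
$$\|\Phi(x)-\hat x\|\le\theta_1e+C_0\varepsilon. \tag{18}$$

*Step 2: the full iteration.* Put $e_n=\|x_n-\hat x\|$ and $C_1=\max(K,C_0/(1-\theta_1))$. We claim that
$$e_n\le2K_1\rho_n+C_1\varepsilon. \tag{19}$$
For $n=0$ this follows from (17). Suppose that it holds for $n$. We have $\rho_n\le\rho_0\le3e_0+C\varepsilon$. For small $\delta_0$ and large $\gamma_0$, chosen independently of $n$, this implies
$$e_n+\rho_n^{1/2}+C_0\varepsilon\le r_0/3 .$$
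Either kind of step therefore gives $e_{n+1}\le r_0/3$. If $\rho_{n+1}=\rho(x_{n+1})$, then (17) proves (19) for $n+1$. Otherwise $\rho_{n+1}=\rho_n$ and the Newton point was rejected, so (18) proves it.

Fix $j$ with $6K_1\theta_1^j\le1/2$. If one of the $j$ steps following $x_n$ accepts the Newton point, then $\rho_{n+j}\le\rho_n/2$. If none does, (17)–(19) give
$$\rho_{n+j}\le3\theta_1^je_n+C\varepsilon\le\rho_n/2+C\varepsilon .$$
With $\theta=2^{-1/j}$ and (19), we conclude that $e_n\le C(\theta^ne_0+\varepsilon)$. This is (15) or (16), according to the choice of $(\hat x,\varepsilon)$.

*Step 3: the superlinear phase.* Assume (S), fix $\gamma$, and take $\hat x=x_\gamma$. By (16), $e_n\to0$. Theorems 7 and 8 show that $x'$ is defined for large $n$, with $\|x'-x_\gamma\|=o(e_n)$. By (17) and (19),
$$\rho(x')=o(\rho_n),\qquad\|x'-x_n\|\le4K_1\rho_n .$$
As $\rho_n\to0$, both tests of the algorithm are eventually satisfied. □

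**Remark 14.** If $\mu^*\ne0$, neither (15) nor (16) holds for the iteration of [8]. Indeed, start it at $x_0=x^*$. The active set is empty, and (13) gives
$$\mathcal L''(x^*)(w_1-w^*)+G'(w^*)^*(\psi_1-\psi^*)=\mu^* .$$
Thus $\|x_1-x^*\|\ge\|\mu^*\|/C$ for every $\gamma$, whereas the right-hand sides of (15) and (16) tend to zero as $\gamma\to\infty$.

## 5 Work estimate for the original problem

It remains to estimate $\varepsilon_\gamma$. We call a closed set $\Sigma\subset\Gamma$ *thick* if $|\Sigma\cap B_r(\xi)|\ge c_0r^{d-1}$ for some $c_0>0$, all $\xi\in\Sigma$ and all $r\le1$. Examples are $\Gamma$ itself and, for $d=2$, finite unions of nondegenerate closed arcs.

We write $[U]_r$ for the mean of $U$ over $B_r(\xi)$, and use Gehring's lemma in the following form [10, Ch. V, Prop. 1.1]. Let $0\le U\in L^2(\mathbb R^d)$ and $0\le H\in L^p(\mathbb R^d)$, $p>2$. Suppose that, for all centres and all $r$ below a fixed radius,
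$$[U^2]_r\le\vartheta[U^2]_{2r}+C[U^{3/2}]_{2r}^{4/3}+C[H^2]_{2r}, \tag{20}$$
where $\vartheta$ is below a threshold depending only on $d$ and $p$. Then $U\in L^s_{\rm loc}$ for some $s>2$.

**Lemma 15.** *Let $\Sigma$ be thick, and put $\mathcal C_\Sigma=\{v\in\mathbf H^1(\Omega):v=0\text{ on }\Sigma,\ v\le0\text{ on }\Gamma\}$. Let $w\in\mathcal C_\Sigma$ and $\pi\in L^2(\Omega)$ satisfy*
$$(\nabla w-\pi I-F_1,\nabla(v-w))_\Omega\ge(F_0,v-w)_\Omega\qquad(v\in\mathcal C_\Sigma),$$
*where $F_0$, $F_1$ and $\operatorname{div}w$ belong to $L^p$ for some $p>2$. Then $|\nabla w|+|\pi|\in L^s(\Omega)$ for some $s>2$.*

*Proof.* In this lemma $|\cdot|$ is the Euclidean norm. Extend $U=|\nabla w|+|\pi|$ and $H=|F_0|+|F_1|+|\operatorname{div}w|$ by zero. Let $\xi\in\overline\Omega$, let $r$ be small, and let $M$ be a large constant depending on $\Omega$.

Define a constant vector $a$ as follows. If $B_{2r}(\xi)$ meets $\Sigma$, put $a=0$. If it meets $\Gamma$ but not $\Sigma$, let $a\le0$ be the mean of $w$ over $\Gamma\cap B_{3r}(\xi)$. Otherwise let $a$ be the mean of $w$ over $B_{2r}(\xi)$. In the first two cases, $a$ is the mean of $w$ over a subset of $\Gamma\cap B_{3r}(\xi)$ of measure at least $r^{d-1}/C$. The Sobolev–Poincaré and trace inequalities in a Lipschitz chart therefore give, in all cases,
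$$r^{-2}[\chi_\Omega|w-a|^2]_{2r}\le C[U^{3/2}]_{Mr}^{4/3}.$$

Let $\zeta$ be a cut-off between $B_r(\xi)$ and $B_{2r}(\xi)$ with values in $[0,1]$. Then $v=w-\zeta^2(w-a)\in\mathcal C_\Sigma$. Inserting this function gives
$$\int_{\Omega\cap B_r}|\nabla w|^2\le C\int_{\Omega\cap B_{2r}}(U+H)\big(H+r^{-1}|w-a|\big).$$
Test functions with $v-w\in\mathbf H^1_0$ show that $\nabla\pi=\Delta w-\operatorname{div}F_1+F_0$. We apply Nečas' inequality (cf. [11]) on a ball or chart domain lying between $\Omega\cap B_{r/M}(\xi)$ and $\Omega\cap B_r(\xi)$. Its constant is invariant under scaling, and we obtain
$$[\chi_\Omega\pi^2]_{r/M}\le C[\chi_\Omega|\nabla w|^2+H^2]_r+C[U]_r^2 .$$
These three estimates and Young's inequality yield, for every $\vartheta>0$,
$$[U^2]_{r/M}\le\vartheta[U^2]_{Mr}+C_\vartheta[U^{3/2}]_{Mr}^{4/3}+C_\vartheta[H^2]_{Mr}.$$
Now cover the part of an arbitrary small ball that lies in $\overline\Omega$ by a bounded number of smaller balls centred in $\overline\Omega$. This gives (20) with $\vartheta$ as small as we wish. □

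**Theorem 16.** *Let $\Gamma_0$ be thick, and let $z_d,\beta\in\mathbf W^{1,p}(\Omega)$ for some $p>2$. Then $\varepsilon_\gamma\le C\gamma^{-\omega}$ for some $\omega>0$.*

*Assume in addition* (R) *and* (Q), *and choose the parameters and $x_0$ as in Theorem 13. There is $\theta_*<1$ such that, for all large $N$, the algorithm with $\gamma=2^N$ gives $\|x_N-x^*\|\le C\theta_*^N$. Thus $x^*$ is computed to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ Newton and Stokes systems and $O(\log^2(1/\epsilon))$ linear scalar problems.*

*Proof.* We may assume that $p\le3$. Write $y,u,\lambda,\phi$ for the quantities belonging to $x^*$. We have $H^1\subset L^6$ and $W^{1,3/2}\subset L^3$. Together with the trace theorem, this shows that the functionals
$$(y-z_d,z)_\Omega,\quad(f,z)_\Omega,\quad(u,z)_{\Gamma_1},\quad c(y,y,z),\quad c(y,z,\lambda),\quad c(z,y,\lambda)$$
are bounded by $C\|z\|_{W^{1,3/2}}$. Each therefore has the form $(F_0,z)_\Omega+(F_1,\nabla z)_\Omega$ with $F_0,F_1\in L^3$.

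For $z\in\mathbf V$ we have $\mathcal L'(x^*)z=0$. In this identity we eliminate $(\nabla y,\nabla z)_\Omega$ by the state equation. The result is a Stokes system for $\lambda$ with data $F_0,F_1\in L^p$, which has a pressure in $L^2(\Omega)$. Lemma 15 with $\Sigma=\Gamma$ gives $\lambda\in\mathbf W^{1,p_1}(\Omega)$ for some $p_1\in(2,p]$.

By (2), $\mathcal L'(x^*)(v-w^*)\ge0$ for all $v\in\mathcal C$. Moreover $\operatorname{div}w^*=-\operatorname{div}\beta$. Hence Lemma 15 applies with $\Sigma=\Gamma_0$, $\pi=\phi$ and exponent $p_1$. It gives $w^*\in\mathbf W^{1,s}(\Omega)$ and $\phi\in L^s(\Omega)$ for some $s\in(2,p_1]$. Consequently
$$|\langle\mu^*,z\rangle|\le C\|z\|_{W^{1,s'}},\qquad 1/s+1/s'=1 .$$
Hölder's inequality on $\Omega_{A/\gamma}$ now yields $\varepsilon_\gamma\le C\gamma^{-\omega}$ with $\omega=1/2-1/s$.

The error estimate follows from (15) with $\theta_*=\max(\theta,2^{-\omega})$. Each of the $N$ iterations needs one Newton system, at most three Stokes problems and $O(N)$ scalar solves. Taking $N=O(\log(1/\epsilon))$ completes the proof. □
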